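\documentclass[a4paper,11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A short proof of well-posedness for total variation denoising\\[1mm] with infimal convolution discrepancies}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the existence and uniqueness theorem of Calatroni, De Los Reyes and Sch\"onlieb for the TV-IC model of mixed noise removal. One argument in $L^2\times L^2$ treats both noise mixtures, and solves the inner and the outer minimisation together. Apart from the definition of total variation, it needs only the inclusion $BV\subset L^2$, and the a priori bound on the noise variable becomes optional. The original statement needs two corrections. For salt \& pepper and Gaussian noise, minimisers exist but need not be unique. For Gaussian and Poisson noise there is exactly one nonnegative minimiser, but its logarithm need not be integrable. We give counterexamples, and we prove the original conclusion under conditions which are necessary as well as sufficient.
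\end{abstract}

\section{Introduction}\label{sec:intro}

A noisy image is modelled by a real function $f$ on a bounded open Lipschitz set $\Omega\subset\R^2$. Following Rudin, Osher and Fatemi \cite{ROF}, one restores it by minimising the sum of a data discrepancy and the total variation (TV)
\begin{equation}\label{eq:TV}
|Du|(\Omega)=\sup\Bigl\{\int_\Omega u\operatorname{div}\xi\,dx:\ \xi\in C_c^\infty(\Omega,\R^2),\ |\xi|\le1\Bigr\}.
\end{equation}
The space $BV(\Omega)$ consists of the $u\in L^1(\Omega)$ for which \eqref{eq:TV} is finite. Writing $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, we have the Sobolev inequality \cite[Corollary 3.49]{AFP}
\begin{equation}\label{eq:sobolev}
\|u\|_2\le C_\Omega\bigl(\|u\|_1+|Du|(\Omega)\bigr)\qquad\text{for all }u\in BV(\Omega).
\end{equation}

For images carrying two kinds of noise, Calatroni, De Los Reyes and Sch\"onlieb \cite{CDS} proposed the TV-IC model, whose discrepancy is an infimal convolution (IC) of two single-noise discrepancies. Its $L^1$-$L^2$ version is studied further in \cite{CP}, its Gaussian-Poisson version is applied to microscopy in \cite{Toader}, and general IC discrepancies are covered by the regularisation theory of \cite{BBKS}. The main analytical result of \cite{CDS}, Theorem 4.1, asserts that the model has exactly one solution. Throughout, statements and numbering are those of the arXiv version of November 2016.

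In this work we give a shorter route to well-posedness. Viewed as a function of the image and the noise together, the energy has closed, bounded, convex sublevel sets in a Hilbert space. This settles every existence question at once. Uniqueness in the Gaussian-Poisson case comes from the infinite slope of $t\log t$ at the origin.

\subsection{The reference models}

The theorem of \cite{CDS} cannot be proved exactly as printed, because it has counterexamples for each of the two mixtures. What we prove is the following.

\paragraph{Salt \& pepper and Gaussian noise} A solution always exists, and its Gaussian noise component is unique (Theorem \ref{thm:main}). The solution itself need not be unique. This was noted in \cite[Section 2.1]{CP} for the model without a bound on the noise variable. We show that the bound used in \cite{CDS} does not restore uniqueness in general, and we determine when it does (Propositions \ref{prop:example} and \ref{prop:radius}).

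\paragraph{Poisson and Gaussian noise} There is always exactly one minimiser among nonnegative images (Theorem \ref{thm:main}). In \cite{CDS} one also requires $\log u\in L^1(\Omega)$. This is not a closed condition, and it can destroy existence. The original statement holds precisely when $f$ satisfies an explicit perimeter inequality (Theorem \ref{thm:positive}). On a connected domain this includes every nonnegative $f$ other than $0$.

\paragraph{Organisation of the paper} Section \ref{sec:model} defines the model and records the elementary properties of its integrands. Section \ref{sec:wellposed} contains the well-posedness proof, followed by a comparison with earlier arguments. Section \ref{sec:sharp} and Appendix \ref{app:proofs} deal with the two corrections; the proof in Section \ref{sec:wellposed} does not depend on them.

\section{The variational model}\label{sec:model}

Fix weights $\lambda_1,\lambda_2>0$ and a radius $R\in(0,\infty]$. Given admissible sets $\A$ and $\B$, put $\hat\B:=\{v\in\B:\|f-v\|_2\le R\}$. The TV-IC problem is
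\begin{equation}\label{eq:outer}
\min_{u\in BV(\Omega)\cap\A}\bigl\{J(u):=|Du|(\Omega)+\Phi^{\lambda_1,\lambda_2}(u,f)\bigr\},\tag{TV-ICa}
\end{equation}
where
\begin{equation}\label{eq:inner}
\Phi^{\lambda_1,\lambda_2}(u,f):=\inf_{v\in\hat\B}\int_\Omega\bigl(\lambda_1\varphi_1(v)+\lambda_2\varphi_2(u,f-v)\bigr)\,dx.\tag{TV-ICb}
\end{equation}
Theorem 4.1 of \cite{CDS} concerns finite $R$, while $R=\infty$ gives the unrestricted model. We now specify the integrands and the admissible sets, together with a closed version $\A_0$ of $\A$.

\subsection{Salt \& pepper-Gaussian fidelity}

Here $f\in L^2(\Omega)$, $\A=\A_0=\B=L^2(\Omega)$, and
\[
\varphi_1(r)=|r|,\qquad\varphi_2(s,t)=\tfrac12(s-t)^2.
\]
Since $|s-t|\le(s-t)^2+1$, we have
\begin{equation}\label{eq:growth}
|s|\le2\varphi_2(s,t)+2|t|+1\qquad\text{for all }(s,t)\in\R^2.
\end{equation}

\subsection{Gaussian-Poisson fidelity}

Here $f\in L^\infty(\Omega)$, $\B=\{v\in L^2(\Omega):v\le f\}$, and
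\[
\A=\{u\in L^1(\Omega):\log u\in L^1(\Omega)\},\qquad\A_0=\{u\in L^1(\Omega):u\ge0\}.
\]
The set $\A_0$ is the $L^1$ closure of $\A$, because $u+\varepsilon\in\A$ for $u\in\A_0$ and $\varepsilon>0$. We take $\varphi_1(r)=\frac12r^2$ and the Kullback-Leibler (KL) integrand
\begin{equation}\label{eq:KL}
\varphi_2(s,t)=\sup_{p\in\R}\bigl\{pt-(e^p-1)s\bigr\}=
\begin{cases}
t\log(t/s)-t+s&\text{if }s,t>0,\\
s&\text{if }s\ge0,\ t=0,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
In the first case the supremum is attained at $p=\log(t/s)$; in the others, let $p\to\pm\infty$. As a supremum of linear functions, $\varphi_2$ is convex and lower semicontinuous on $\R^2$. The choice $p=0$ gives $\varphi_2\ge0$. The choice $p=-\log2$ gives $\varphi_2(s,t)\ge s/2-t\log2$, so \eqref{eq:growth} holds in this case too. Finally, substitution shows that whenever $\varphi_2(s,t)<\infty$ and $\varepsilon>0$,
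\begin{equation}\label{eq:scaling}
\varphi_2(s,\varepsilon t)=(1-\varepsilon)\varphi_2(s,0)+\varepsilon\varphi_2(s,t)+t\,\varepsilon\log\varepsilon.
\end{equation}

\section{Well-posedness of the TV-IC model}\label{sec:wellposed}

We use the variable $z=f-v$ and consider the convex energy
\[
E(u,z):=|Du|(\Omega)+\int_\Omega\bigl(\lambda_1\varphi_1(f-z)+\lambda_2\varphi_2(u,z)\bigr)\,dx\in[0,\infty]
\]
on the closed convex set $K:=\{(u,z)\in L^2(\Omega)\times L^2(\Omega):\|z\|_2\le R\}$. If $(u,z)\in K$ has finite energy, then $u\in BV(\Omega)\cap\A_0$ and $f-z\in\hat\B$. Conversely, every $u\in BV(\Omega)\cap\A_0$ lies in $L^2(\Omega)$ and satisfies
\begin{equation}\label{eq:JE}
J(u)=\inf_{\|z\|_2\le R}E(u,z)\le E(u,0)<\infty.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\lambda_1,\lambda_2>0$ and $R\in(0,\infty]$.
\begin{enumerate}
\item[i)] For both fidelities, \eqref{eq:inner} has exactly one minimiser $v^*(u)$ for each $u\in BV(\Omega)\cap\A_0$, and $J$ attains its minimum over $BV(\Omega)\cap\A_0$.
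\item[ii)] In the Gaussian-salt \& pepper case, $f-u-v^*(u)$ is the same for all minimisers $u$ of $J$.
\item[iii)] In the Gaussian-Poisson case, the minimiser of $J$ is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} For $M<\infty$, the set $S_M:=\{(u,z)\in K:E(u,z)\le M\}$ is convex. It is closed in $L^2\times L^2$: the total variation is a supremum of continuous linear functionals, and Fatou's lemma applies to the integral along an a.e.\ convergent subsequence. It is also bounded. Indeed, on $S_M$ the $\varphi_1$ term bounds $\|z\|_1$, so \eqref{eq:growth} bounds $\|u\|_1$, and \eqref{eq:sobolev} bounds $\|u\|_2$. The quadratic term of $E$ bounds either $\|z-u\|_2$ or $\|z-f\|_2$, and therefore $\|z\|_2$.

Thus the nested sets $S_M$ are weakly compact, and $E$ attains its infimum on every closed convex subset of $K$ on which it is not identically $+\infty$. Apply this to $K$ and to its slices with $u$ fixed. By \eqref{eq:JE}, both existence claims follow. Moreover, $u$ minimises $J$ exactly when some pair $(u,z)$ minimises $E$ on $K$.

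\emph{Uniqueness.} Let $(u_1,z_1)$ and $(u_2,z_2)$ both minimise $E$ on $K$, or both on one slice. Their midpoint cannot have smaller energy, so each integrand satisfies the midpoint convexity inequality with equality a.e. For the quadratic integrand, this means that
\begin{equation}\label{eq:same}
z_1-u_1=z_2-u_2\quad\text{(salt \& pepper case)},\qquad z_1=z_2\quad\text{(Poisson case)}.
\end{equation}
This completes i) and proves ii).

For iii), write $z=z_1=z_2$. Since $\varphi_2(\cdot,t)$ is strictly convex on its domain when $t>0$, we have $u_1=u_2$ a.e.\ on $\{z>0\}$. It remains to show that each $u\in\{u_1,u_2\}$ vanishes a.e.\ on $\{z=0\}$. Choose $c>0$ with $c\|u\|_2\le R$, and note that $E(u,cu)<\infty$. For $0<\varepsilon<1$, we use \eqref{eq:scaling} on $\{z=0\}$ and convexity for all the other terms to obtain
\[
E(u,z)\le E\bigl(u,(1-\varepsilon)z+\varepsilon cu\bigr)
\le(1-\varepsilon)E(u,z)+\varepsilon E(u,cu)+\lambda_2c\,\varepsilon\log\varepsilon\int_{\{z=0\}}u\,dx.
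\]
Hence $\lambda_2c\log(1/\varepsilon)\int_{\{z=0\}}u\,dx\le E(u,cu)$. As $u\ge0$, letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\begin{remark}
The proof applies unchanged to any nonnegative, convex, $L^2$-lower semicontinuous regulariser which is finite on $BV(\Omega)$ and bounded below by $|Du|(\Omega)$ minus a constant. One example is Huber-regularised TV, whose dual form is \eqref{eq:TV} with $\frac1{2\gamma}\|\xi\|_2^2$ subtracted inside the supremum.
\end{remark}

\subsection{Connection with existing approaches}

The proof in \cite{CDS} first solves the two inner problems and then follows $v^*(u_n)$ along a minimising sequence, which leads to the requirement $R<\infty$. It uses an external coercivity lemma for the TV-KL functional, the compactness theorem in $BV(\Omega)$, properties of proximal maps, and weak $L^1$ lower semicontinuity results for the KL functional. None of these is needed above. Uniqueness is attributed in \cite{CDS} to the quadratic term. By itself that term gives only \eqref{eq:same}, and the last step of our proof supplies what is missing in the Poisson case.

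The closest later treatment is that of Calatroni and Papafitsoros \cite[Section 2]{CP}, for salt \& pepper noise and $R=\infty$. They identify the fidelity with a Huber integral and observe that the direct method applies to the joint problem in $BV\times L^1$. The corresponding $L^1$ bounds and $BV$ compactness argument appear in the proof of their Corollary 2.4. Working in $L^2\times L^2$ dispenses with $BV$ compactness, and covers the Poisson case and the nonlocal constraint $\|z\|_2\le R$ in the same lines. For the Poisson case, \cite[Propositions 2 and 4]{Toader} refer back to \cite[Theorem 4.1]{CDS}. The abstract result \cite[Theorem 2.1]{BBKS} takes compactness and lower semicontinuity as hypotheses.

The individual tools we use are known. The joint formulation is written down at the end of \cite[Section 4]{CDS}, and in the variable $z$ in \cite{Toader}. Minimisation over weakly compact convex sets is classical \cite[Chapter II]{ET}; see \cite{AV} for TV problems. Formula \eqref{eq:KL} is the Legendre duality between entropy and the exponential. Exploiting an $\varepsilon\log\varepsilon$ gain to find the support of a minimiser is familiar from entropy minimisation, compare \cite{Csiszar}.

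\section{Sharpness of the well-posedness result}\label{sec:sharp}

We now show that both departures of Theorem \ref{thm:main} from \cite[Theorem 4.1]{CDS} are necessary, and we identify the cases in which the original conclusion holds.

\subsection{The Gaussian-salt \& pepper case}

The following example rests on the non-uniqueness of medians, in the spirit of the TV-$L^1$ model \cite{CE}; see also \cite{CP}.

\begin{proposition}\label{prop:example}
Let $\Omega=(-\frac12,\frac12)^2$, $\lambda_1\le2$, $\tau:=\lambda_1/\lambda_2$ and $\sigma(x):=\operatorname{sign}x_1$. Suppose that $R>\tau$ and $f=a\sigma$ with $a>\tau$. Then every constant $c$ with $|c|\le a-\tau$ and $c^2+\tau^2\le R^2$ solves \eqref{eq:outer}.
\end{proposition}

\begin{proof}
For smooth $u\in BV(\Omega)$,
\[
\int_\Omega\sigma u\,dx=\int_{\Omega\cap\{x_1<0\}}\bigl(u(x_1+\tfrac12,x_2)-u(x_1,x_2)\bigr)\,dx\le\tfrac12|Du|(\Omega).
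\]
This extends to all $u\in BV(\Omega)$, since $u$ is an $L^1$ limit of smooth functions whose total variations converge to $|Du|(\Omega)$ \cite[Theorem 3.9]{AFP}. The pointwise inequalities $|f-z|\ge\sigma(f-z)$ and $\frac12(z-u)^2\ge\tau\sigma(z-u)-\frac12\tau^2$ now give
\[
E(u,z)\ge|Du|(\Omega)-\lambda_1\int_\Omega\sigma u\,dx+\lambda_1\bigl(a-\tfrac\tau2\bigr)\ge\lambda_1\bigl(a-\tfrac\tau2\bigr).
\]
Equality holds for $(u,z)=(c,c+\tau\sigma)$, which lies in $K$ because $\|z\|_2^2=c^2+\tau^2$.
\end{proof}

For general $\Omega$ and $f$, let $\mathcal M$ be the set of minimisers of $E$ when $R=\infty$. By the proof of Theorem \ref{thm:main} it is nonempty, convex and weakly compact, so we may put $R_0:=\min\{\|z\|_2:(u,z)\in\mathcal M\}$.

\begin{proposition}\label{prop:radius}
The solution of \eqref{eq:outer} is unique if and only if $R\le R_0$ or $\mathcal M$ is a single point. Moreover, $R_0>0$ unless $f=0$.
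\end{proposition}

\begin{proof}
By \eqref{eq:same}, two distinct minimisers of $E$ on $K$ have $z_1\ne z_2$. Their midpoint therefore has $\|z\|_2<R$. It is a local, hence global, minimiser of $E$ on $L^2\times L^2$. Thus $R>R_0$ and both minimisers lie in $\mathcal M$. Conversely, if $R>R_0$ and $\mathcal M$ has more than one point, then $\mathcal M$ contains a segment starting at a point with $\|z\|_2=R_0$. An initial piece of this segment lies in $K$.

If $R_0=0$, then $(u,0)\in\mathcal M$ for some $u$, and minimality in $u$ forces $u=0$. But for $f\ne0$ and small $\varepsilon>0$ we have $E(0,\varepsilon f)-E(0,0)=-\varepsilon\lambda_1\|f\|_1+\frac12\varepsilon^2\lambda_2\|f\|_2^2<0$.
\end{proof}

\subsection{The Gaussian-Poisson case}

Let $u^*$ be the minimiser over $BV(\Omega)\cap\A_0$. From \eqref{eq:KL},
\begin{equation}\label{eq:shift}
\varphi_2(s+h,t)\le\varphi_2(s,t)+h\qquad\text{for }s,t,h\ge0.
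\end{equation}
Hence $J(u^*+\varepsilon)\le J(u^*)+\lambda_2\varepsilon|\Omega|$, and $J$ has the same infimum over $BV(\Omega)\cap\A$ as over $BV(\Omega)\cap\A_0$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:equiv}
\text{\eqref{eq:outer} is solvable if and only if $u^*\in\A$, and then $u^*$ is its only solution.}
\end{equation}
For $f=0$ we have $u^*=0\notin\A$, so there is no solution. In general, solvability can be read off from the data, independently of $R$. Write $\Per(N):=|D\chi_N|(\Omega)\in[0,\infty]$ and $\tau:=\lambda_1/\lambda_2$.

\begin{theorem}\label{thm:positive}
Problem \eqref{eq:outer}, with the original set $\A$, has a solution if and only if
\begin{equation}\label{eq:criterion}
\lambda_2\int_N(1-e^{\tau f})\,dx<\Per(N)\qquad\text{for every measurable }N\subset\Omega\text{ with }|N|>0.
\end{equation}
In that case the solution is unique and bounded away from zero.
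\end{theorem}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\begin{corollary}
If $f\ge0$ and $f$ is not a.e.\ zero on any connected component of $\Omega$, then \eqref{eq:outer} has exactly one solution, for all $\lambda_1,\lambda_2>0$ and $R\in(0,\infty]$.
\end{corollary}

\begin{proof}
The left-hand side of \eqref{eq:criterion} is nonpositive, so only sets with $\Per(N)=0$ need checking. Up to a null set, such an $N$ is a union of components, and then the left-hand side is negative.
\end{proof}

Non-existence is not confined to $f=0$. Let $\Omega$ be the unit square and let $f=-1$ on its left half $N$. If $\lambda_2(1-e^{-\tau})\ge2$, then \eqref{eq:criterion} fails, whatever the values of $f$ on the right half.

\section{Conclusions}

Existence for the TV-IC model follows from the pointwise bound \eqref{eq:growth} and convexity in $L^2\times L^2$. Uniqueness for Gaussian-Poisson noise follows from convexity and the identity \eqref{eq:scaling}. Neither requires a bound on the noise variable. Since Gaussian noise can make the data negative, Theorem \ref{thm:positive} suggests posing the Gaussian-Poisson model over all nonnegative images, where it is uniquely solvable for every bounded $f$.

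\begin{appendices}

\section{Proofs}\label{app:proofs}

Step 1 below adapts the known principle that level sets of TV minimisers cannot have arbitrarily small positive measure, see \cite{CDPP,BIM}.

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Let $(u,z)$ minimise $E$ on $K$, so that $u=u^*$. We prove the implications
\[
u>0\text{ a.e.}\quad\Longrightarrow\quad\essinf u>0\quad\Longrightarrow\quad\eqref{eq:criterion}\quad\Longrightarrow\quad u>0\text{ a.e.}
\]
Membership of $u$ in $\A$ implies the first property and follows from the second. The theorem is then a consequence of \eqref{eq:equiv}.

For $\delta>0$ put $w_\delta:=\max(\delta-u,0)$, so that $u+w_\delta=\max(u,\delta)$ and $\delta-w_\delta=\min(u,\delta)$. Splitting the coarea formula $|Du|(\Omega)=\int_\R\Per(\{u>s\})\,ds$ \cite[Theorem 3.40]{AFP} at $s=\delta$ gives
\begin{equation}\label{eq:split}
|Du|(\Omega)=|D(u+w_\delta)|(\Omega)+|Dw_\delta|(\Omega).
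\end{equation}

\emph{Step 1.} Suppose that $u>0$ a.e. Comparing $(u,z)$ with $(u+w_\delta,z)$, and using \eqref{eq:shift} and \eqref{eq:split}, we find $|Dw_\delta|(\Omega)\le\lambda_2\|w_\delta\|_1$. By \eqref{eq:sobolev} and the Cauchy-Schwarz inequality,
\[
\|w_\delta\|_2\le C_\Omega(1+\lambda_2)\,|\{u<\delta\}|^{1/2}\,\|w_\delta\|_2.
\]
Since $|\{u<\delta\}|\to0$ as $\delta\to0$, we have $w_\delta=0$, that is $u\ge\delta$, for small $\delta$.

\emph{Step 2.} Suppose that $\essinf u>0$, and let $G:=\{z\ge ue^{\tau f}\}$. Multiplying $z$ by $\theta\in(0,1]$ on $G$ keeps the pair in $K$. By \eqref{eq:scaling}, the resulting energy is differentiable in $\theta$, and by minimality its derivative at $\theta=1$ is nonpositive. Thus
\[
0\ge\int_Gz\Bigl(\lambda_1(z-f)+\lambda_2\log\frac zu\Bigr)dx\ge\lambda_1\int_Gz^2\,dx.
\]
As $z>0$ on $G$, this forces $|G|=0$. Now let $N$ have positive measure and finite perimeter. For $0<\delta<\frac12\essinf u$, comparison with $(u-\delta\chi_N,z)$ gives
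\[
0\le\delta\Per(N)-\lambda_2\int_N\bigl(\delta+z\log(1-\delta/u)\bigr)\,dx.
\]
Divide by $\delta$ and let $\delta\to0$. Dominated convergence and $|G|=0$ yield
\[
\Per(N)\ge\lambda_2\int_N(1-z/u)\,dx>\lambda_2\int_N(1-e^{\tau f})\,dx.
\]
For sets of infinite perimeter \eqref{eq:criterion} is trivial.

\emph{Step 3.} Suppose that $N:=\{u=0\}$ has positive measure. We show that it violates \eqref{eq:criterion}. Finiteness of the energy gives $z=0$ a.e.\ on $N$. Hence $z_\delta:=z+\delta e^{\tau f}\chi_N$ satisfies $\|z_\delta\|_2^2=\|z\|_2^2+O(\delta^2)$, and
\[
\theta_\delta:=\min\{1,R/\|z_\delta\|_2\}=1-O(\delta^2).
\]
The pair $\theta_\delta(u+w_\delta,z_\delta)$ lies in $K$, so minimality and convexity give
\[
E(u,z)\le\theta_\delta E(u+w_\delta,z_\delta)+(1-\theta_\delta)E(0,0)\le E(u+w_\delta,z_\delta)+O(\delta^2).
\]
On passing from $(u,z)$ to $(u+w_\delta,z_\delta)$, the integrand of $E$ changes on $N$ by
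\[
\tfrac{\lambda_1}2\bigl((f-\delta e^{\tau f})^2-f^2\bigr)+\lambda_2\delta\bigl(\tau fe^{\tau f}-e^{\tau f}+1\bigr)
=\lambda_2\delta(1-e^{\tau f})+\tfrac{\lambda_1}2\delta^2e^{2\tau f}.
\]
Outside $N$ it increases by at most $\lambda_2w_\delta\le\lambda_2\delta\chi_{\{0<u<\delta\}}$, by \eqref{eq:shift}. Using \eqref{eq:split} and dividing by $\delta$, we obtain
\[
|D(w_\delta/\delta)|(\Omega)\le\lambda_2\int_N(1-e^{\tau f})\,dx+\lambda_2|\{0<u<\delta\}|+O(\delta).
\]
As $\delta\to0$, the last two terms vanish and $w_\delta/\delta\to\chi_N$ in $L^1(\Omega)$. Lower semicontinuity of \eqref{eq:TV} gives $\Per(N)\le\lambda_2\int_N(1-e^{\tau f})\,dx$, as claimed.
\end{proof}

\end{appendices}

\end{document}
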